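# A Short Proof That Trading Fees Can Fund Crowdsourced Outcome Determination

Claude

*Autonomous unpublished manuscript*

## Abstract

When a prediction market is settled by a vote, some voters may own the security whose value they are deciding. Freeman, Lahaie, and Pennock gave conditions under which trading fees can pay these voters enough to keep them truthful. We give a short, self-contained proof of their theorem, with the same constants, for general cost functions and for both single and multiple entry. The proof treats a vote as a purchase and shows that anyone who profits from a false vote must have overspent her budget. We also identify a condition on fee-free liquidation that the original argument uses implicitly, and show that the multiple entry claim is false without it.

## 1 Introduction

A prediction market cannot pay its traders until someone declares what happened. Decentralized markets give this job to a panel of arbiters. Because trading is anonymous, an arbiter may hold a position whose value depends on her own vote.

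Freeman, Lahaie, and Pennock (2017), henceforth FLP, respond by charging a trading fee and spending it on peer prediction rewards. Their main result (Theorem 2) says when the fees suffice to make truthful voting an equilibrium. They reach it through three lemmas, two corollaries, and an intermediate theorem. In this paper we prove it from one identity and one argument by contradiction. Three choices shorten the route.

The first is to *treat a vote as a purchase*. Voting 1 instead of 0 amounts to buying a bet on a peer's vote at a fixed price. This holds outcome by outcome, so we never evaluate the expected payoff of either report, or the expected value of the security.

The second is to *start from the revenue*. If each arbiter's reward is capped at an equal share of the fees, no subsidy can be needed, and the identity shows how many shares a liar must own.

The third is to *price only the liar's position*. FLP maximize holdings over all feasible trades, separately for buyers and sellers, and handle multiple entry through a market of infinite liquidity. We only check that one given position costs more than the budget. This takes one inequality for single entry and one for multiple entry.

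**Related Work.** The mechanism and the theorem are due to FLP, as is the observation that the fee puts a floor under the price, which we use and reprove. We know of no other proof of their theorem. Recent work by Liu et al. (2026) also studies voters with market positions, but secures a binary outcome through slashable stake.

Our view of a vote has a long history. Savage (1971) interprets scoring rules as purchases at posted prices. Kong, Ligett, and Schoenebeck (2016) analyze binary peer prediction through the belief at which the two reports break even, and Frongillo and Witkowski (2016) describe such boundaries in general. Jurca and Faltings (2006, 2009) design rewards that outweigh an outside gain from lying. With two reporters, Proposition 3.1 of their 2009 paper gives the midpoint payments used below. Our contribution is the shorter derivation, together with Example 1.

## 2 Preliminaries

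Risk-neutral agents trade on a binary event, and $m\ge2$ of them also serve as arbiters. Under *single entry* each agent trades once. Under *multiple entry* agents may return.

**Prediction markets.** A market maker uses a convex, differentiable cost function $C_b$ with liquidity parameter $b$. With $q$ shares outstanding, the price is $p(q)=C_b'(q)\in[0,1]$, which is nondecreasing in $q$. Buying $n$ more shares costs
$$C_b(q+n)-C_b(q)=\int_0^n p(q+t)\,dt .$$

An agent who opens a position *spends* the amount she puts at risk: $p$ per share bought and $1-p$ per share sold short. Each arbiter spends at most $B>0$ in total, not counting fees. We write $M$ for the sum of all agents' worst-case losses, again before fees.

**Peer prediction.** After trading ends, arbiter $i$ observes a signal $x_i\in\{0,1\}$ and privately reports $\hat x_i\in\{0,1\}$. Given $x_i=x$, she believes that a random peer has signal 1 with probability $\mu_x$. Let
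$$\delta=\mu_1-\mu_0>0,\qquad c=\frac{\mu_0+\mu_1}{2}.$$
The *1/prior with midpoint* rule with scale $k$ pays her $k(1-c)$ if she and her peer both report 1, $kc$ if both report 0, and nothing otherwise.

## 3 Mechanism

Figure 1 summarizes the mechanism of FLP.

> 1. **Market stage.** Agents trade with the market maker. At price $p$, buyers pay a fee of $fp$ per share and sellers pay $f(1-p)$, where $0<f\le1$.
> 2. **Arbitration stage.** Each arbiter reports and is paid by the midpoint rule against a random peer. Each share then pays $\hat X=\frac1m\sum_i\hat x_i$.
>
> *Figure 1: A market settled by its arbiters.*

### Market stage

Define $q^-$ and $q^+$ by $p(q^-)=f/(1+f)$ and $p(q^+)=1/(1+f)$. As in FLP's analysis, the market opens in $[q^-,q^+]$, and no agent sells a marginal share for net proceeds of at most 0 or buys one at a total cost of at least 1.

FLP's summary of the mechanism charges every trade, while their text waives the fee when a position is liquidated. The two versions coincide under single entry. Under multiple entry we allow either one within $[q^-,q^+]$, the range in which their analysis places all trading, and charge the fee outside it. Example 1 shows why the waiver cannot be unlimited.

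An agent cannot lose more than she spends, and all spending is charged at rate $f$. The fee revenue is therefore at least $fM$.

The theorem involves FLP's constants $\phi_b^+(B)>0>\phi_b^-(B)$. In integral form, their definitions are
$$\int_0^{\phi_b^+(B)}p(q^-+t)\,dt\;=\;B\;=\;\int_0^{|\phi_b^-(B)|}\bigl(1-p(q^+-t)\bigr)\,dt .$$

### Arbitration stage

A lie can go in either direction, but the model is symmetric in the labels 0 and 1. Selling $\hat X$ at price $p$ is the same as buying $1-\hat X$ at price $1-p$, with the same fee. Exchanging the labels thus replaces $p(q)$ by $1-p(-q)$, $q^\pm$ by $-q^\mp$, and $c$ by $1-c$. It swaps $|\phi_b^+(B)|$ with $|\phi_b^-(B)|$ and preserves $f$, $B$, $M$, and $\delta$. So it is enough to rule out a false report of 1.

### Analysis

We begin with the value of changing one vote.

**Lemma 1.** *If an arbiter with $n$ shares and peer $j$ changes her report from 0 to 1, her total payoff changes by*
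$$\frac nm+k(\hat x_j-c).$$

*Proof.* Each share gains $1/m$. Her reward rises by $k(1-c)$ if $\hat x_j=1$ and falls by $kc$ if $\hat x_j=0$. ∎

The second term is the profit from buying $k$ units of the peer's report at price $c$. An arbiter with signal 0 thinks each unit is overpriced by $\delta/2$, so only a large holding can make the purchase worthwhile.

**Theorem 1** (FLP, Theorem 2). *Let*
$$L=\begin{cases}\max\{|\phi_b^-(B)|,\,|\phi_b^+(B)|\}&\text{under single entry,}\\[2pt] B(1+f)/f&\text{under multiple entry,}\end{cases}$$
*and suppose that*
$$fM\ge \frac{2L}{\delta}.\tag{1}$$
*Then, with $k=fM/m$, the fees cover all payments to the arbiters, and each arbiter's truthful report is a best response when the others are truthful.*

*Proof.* Each of the $m$ arbiters receives at most $k=fM/m$, so the fees cover the payments.

Suppose that an arbiter with signal 0 and $n$ shares strictly gains by reporting 1. By Lemma 1, her expected gain is $n/m-k\delta/2$. Hence $n>\delta fM/2\ge L$.

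She cannot afford that many shares. A sale below $q^-$ nets $(1+f)p-f\le0$, so the market never falls below $q^-$. Under multiple entry, she therefore spent at least
$$n\,p(q^-)>\frac{Lf}{1+f}=B.$$
Under single entry, her purchase began at some $q\ge q^-$, so she spent
$$\int_0^n p(q+t)\,dt>\int_0^{\phi_b^+(B)}p(q^-+t)\,dt=B,$$
because $n>\phi_b^+(B)$ and $p(q+t)\ge p(q^-+t)>0$. Both cases contradict her budget. ∎

The same proof works for any $k$ with $2L/\delta\le mk\le fM$. This includes FLP's choice $k=2L/(m\delta)$, which does not depend on trading volume. It also covers their extension to arbiters with different beliefs. There $\mu_0$ is the largest posterior after signal 0 and $\mu_1$ is the smallest after signal 1, so the expected gain in the proof is at most $n/m-k\delta/2$.

Now suppose that liquidation is free at every price. The proof still applies to every trading history that stays in $[q^-,q^+]$. FLP's Lemma 2 asserts that all histories do, but its proof charges the seller a fee. Without that fee, the multiple entry conclusion can fail.

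**Example 1.** Let $C_b(q)=\log(1+e^q)$, $f=0.05$, $B=1$, $\mu_0=0$, and $\mu_1=1$. Open the market at $q=0$. In each of 3000 rounds, one new agent buys a share and another sells one short. They spend about $0.62$ and $0.38$ respectively, and exactly 1 together. All the buyers then liquidate for free, each at a loss, which takes the market to $q=-3000$. Finally, an arbiter buys 3000 shares for less than $\log2<B$. Throughout, every marginal sale nets more than 0 and every marginal purchase costs less than 1.

The short sellers alone contribute more than 1100 to $M$. Hence $fM>55>42=2L/\delta$, and (1) holds. By Lemma 1, however, keeping this arbiter truthful requires $mk\ge6000$. Truthful arbiters all agree, so together they receive $mk/2\ge3000$. The fees total less than $151$, so no choice of $k$ is both truthful and self-funding.

## 4 Parameter Calibration

The proof gives a direct reading of condition (1): even at the most favorable prices, a position of $\delta fM/2$ shares should cost at least $B$. For the logarithmic market scoring rule (Hanson, 2003), $C_b(q)=b\log(1+e^{q/b})$ and $q^-=b\log f$, and long and short positions are symmetric. Condition (1) becomes
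$$B\le b\log\frac{1+fe^{\delta fM/(2b)}}{1+f}\quad\text{(single entry)},\qquad B\le\frac{\delta f^2M}{2(1+f)}\quad\text{(multiple entry)}.$$
These are FLP's constraints, solved for the budget. Take $M=10^6$, $b=1000$, and a 5% fee. When $\delta=1$, the largest admissible budget is about 21,955 under single entry and 1,190 under multiple entry. When $\delta=0.3$, these figures fall to about 4,466 and 357.

## 5 Conclusion

FLP's theorem comes down to one comparison. When the fees are divided among the arbiters, a profitable lie requires more than $\delta fM/2$ shares, and condition (1) puts that many shares out of reach. The argument needs only monotone prices and the bounds that the fee places on them, so an implementation that waives fees should take care to preserve those bounds. Like the original, our proof shows that truthful reporting is an equilibrium of the arbitration stage and does not exclude uninformative equilibria.
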